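\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MLP}{\mathrm{MLP}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\Vup}{V_{\mathrm{up}}}
\newcommand{\Vdn}{V_{\mathrm{down}}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{How Many Neurons Is a Skip Connection Worth?}
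\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generic residual block cannot be rewritten exactly as a skipless MLP of equal width, but retraining never needs an exact copy. We ask how wide a skipless network of the same depth must be to come close. For a residual network of any fixed depth, with Gaussian weights and inputs, high dimension $d$ and width $N$ proportional to $d$, the answer is $N+d-o(d)$ in every layer. A single layer that falls short by $\delta d$ units forces a relative error independent of $d$. The skipless network may use any biases and a different activation in each unit, and its spectral norms, Lipschitz constants and width ratios may grow like a small power of $d$. The threshold is sharp for ReLU, GELU, SiLU and $\relu^2$, with or without normalization. For ReGLU, GeGLU and SwiGLU, each skip is worth between $d/2$ and $d$ units.
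\end{abstract}

\section{Introduction}

The skip in a residual block $x\mapsto x+\MLP(x)$ \citep{he2016} is mostly regarded as an aid to training. If that were its only role, a better initialization could remove it at no cost, and skipless transformers can indeed be trained \citep{ji2025}. \citet{mijoski2026}, continuing \citet{karbevski2025}, showed that the skip also changes the function class. Without biases, a $\relu^2$ or gated residual network never equals a skipless one. A generic ReLU or GELU block of width $N$ on $\R^d$ equals a skipless block of width $N+d$ and no narrower one. They left deep ReLU and GELU networks open.

As these authors point out, their results concern equality and give no information about distance. The proofs use the behaviour of the network at the origin or the exact directions of its neurons. They do not exclude that a skipless network of equal width matches the residual one up to an error that vanishes as $d$ grows, in which case the skip would be redundant for every practical purpose. We therefore fix a residual network $F$ with $L$ blocks and ask which widths allow a skipless network $H$ with $L$ hidden layers to achieve
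\begin{equation}\label{eq:absorb}
\E\|F(x)-H(x)\|^2=o\bigl(\E\|F(x)\|^2\bigr)\qquad(d\to\infty).
\end{equation}

\paragraph{Relation to earlier work.}
The exact threshold $N+d$ for one block rests on a count of \citet{grillo2026}, and \citet{dahlgren2026} prove exact identifiability for deep polynomial residual networks. Neither gives an error bound. Skips are known to help approximation in very narrow networks \citep{lin2018,renlim2026}, for topological reasons that do not apply at the widths used in practice. Depth separations \citep{eldan2016,ren2026,bruna2026} compare a target with networks that have fewer layers. Here $H$ has the same depth as $F$, and it may have more neurons in every layer and far more parameters.

Three ideas in the proof have earlier sources. Reading weights from averaged derivatives is the method of \citet{janzamin2015}. Gaussian polynomials with small contractions behave like new Gaussian variables \citep{nualart2005}, a principle applied to three-layer networks through the approximate Stein lemma of \citet{nichani2023} and \citet{wang2023}. Lemma~\ref{lem:chain} is a differential form of this principle that holds uniformly over all networks in our class. The covering bound of Lemma~\ref{lem:cover} is Vitushkin's argument \citep{yomdin2004}, with the dependence on the dimension tracked.

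\paragraph{Contributions.}
Width $N+d$ is enough for \eqref{eq:absorb} (Proposition~\ref{prop:upper}). Our main result is the converse, layer by layer: for ungated activations every layer needs $N+d-o(d)$ units, and for gated ones every layer needs $N+d/2-o(d)$ (Theorem~\ref{thm:main}). Below the threshold the error is a constant fraction of the output on nearly all inputs. In particular, deleting one skip cannot be repaired by retraining the network and widening all the other blocks (Corollary~\ref{cor:blocks}). The appendices contain the proofs.

\section{Setup}

The input $x$ has the standard Gaussian law $\gamma$ on $\R^d$, and $\E$ averages over $x$ unless another variable is indicated. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A unit has $r$ inputs, with $r=1$ in the ungated case and $r=2$ in the gated case. We split $z\in\R^{rn}$ into blocks $z_1,\dots,z_n\in\R^r$ and apply activations blockwise. The letter $g$ denotes a standard Gaussian vector in $\R^r$.

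\paragraph{Activations.}
A continuous function $\sigma:\R^r\to\R$ of polynomial growth is \emph{admissible} if
\begin{equation}\label{eq:adm}
\E_g\bigl[\sigma(vg)\,(gg^\top-I_r)\bigr]\quad\text{is invertible for every }v>0.
\end{equation}
The even parts of ReLU, GELU, SiLU and $\relu^2$ increase strictly with $|z|$, so for them \eqref{eq:adm} is a positive number. ReGLU, GeGLU and SwiGLU \citep{shazeer2020} have the form $\sigma(a,b)=G(a)\,b$, where the odd part of $G$ is $a/2$. Their matrix has zero diagonal and off-diagonal entries $v^2/2$. All seven are therefore admissible.

\paragraph{The residual network.}
Fix $L\ge1$ and $\alpha\ge1$, and let $d\le N\le\alpha d$. Define $F(x)=x_L$ by
\[
x_0=x,\qquad x_\ell=x_{\ell-1}+W_\ell\,\sigma\bigl(U_\ell\,\nu(x_{\ell-1})\bigr),
\]
where $\nu$ is either the identity or the RMS normalization $y\mapsto\sqrt d\,y/\|y\|$. The entries of $U_\ell\in\R^{rN\times d}$ and $W_\ell\in\R^{d\times N}$ are independent centered Gaussians with variances $1/d$ and $1/N$. \emph{With high probability} refers to these weights and to the limit $d\to\infty$. With high probability $\E\|F\|^2$ is of order $d$ (Appendix~\ref{app:upper}).

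\paragraph{Skipless networks.}
A skipless network of depth $L$ and widths $n_1,\dots,n_L$ is a map $H$ of the form
\begin{equation}\label{eq:plain}
y_0=x,\qquad z_\ell=V_\ell\,y_{\ell-1}\in\R^{rn_\ell},\qquad y_{\ell,j}=\phi_{\ell,j}(z_{\ell,j}),\qquad H(x)=V_{L+1}y_L+b.
\end{equation}
It is \emph{$K$-bounded} if $\|V_\ell\|\le K$ and $n_\ell\le Kd$ for all $\ell$, and every $\phi_{\ell,j}:\R^r\to\R$ is $K$-Lipschitz. Each unit has its own activation, so arbitrary biases are included. A composition of skipless MLP blocks has this form, with $V_\ell$ the product of a down-projection and the following up-projection. We do not require $V_\ell$ to factor in this way.

\section{Approximate absorption: a sharp width threshold}\label{sec:main}

The obvious way to remove a skip is to spend $d$ units on copying the residual stream.

\begin{proposition}[Width $N+d$ suffices]\label{prop:upper}
Let $\sigma$ be admissible and $c>0$. With high probability there is a $d^c$-bounded skipless network $\tilde F$ of depth $L$, with all widths equal to $N+d$, such that $\E\|F-\tilde F\|^2=o(d)$.
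\end{proposition}

The copying units have a linear activation, which the seven standard activations can imitate with a bias. For the ungated ones $(\sigma(t+b)-\sigma(b))/\sigma'(b)\to t$ as $b\to\infty$, and for the gated ones $\sigma(1,t)/G(1)=t$. The theorem says that in the ungated case no construction does appreciably better, in any layer.

\begin{theorem}[The cost of a skip]\label{thm:main}
For every $L\ge1$ there is $c=c(L)>0$ with the following property. For every admissible $\sigma$, every $\alpha\ge1$ and every $\delta\in(0,1)$ there is $\varepsilon>0$ such that, with high probability, every $d^c$-bounded skipless network $H$ of depth $L$ with
\begin{equation}\label{eq:narrow}
n_\ell\le N+(1-\delta)\,d/r\qquad\text{for at least one }\ell
\end{equation}
satisfies $\E\|F-H\|^2\ge\varepsilon^2d$. Moreover, there is a set $\cX$ with $\gamma(\cX)=1-o(1)$, not depending on $H$, such that every such $H$ satisfies
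\begin{equation}\label{eq:most}
\gamma\bigl\{x\in\cX:\ \|F(x)-H(x)\|\le\varepsilon\sqrt d\,\bigr\}\le e^{-\sqrt d}.
\end{equation}
\end{theorem}

The network $H$ is chosen with full knowledge of the weights of $F$. Although its norms may grow like $d^c$, the error floor $\varepsilon$ does not depend on them. For $r=1$ the two results match, so removing all $L$ skips costs $(1+o(1))Ld$ neurons.

\paragraph{Where the threshold comes from.}
Take one ungated block, with rows $u_k$ of $U$ and columns $w_k$ of $W$. Form three matrices from a function: its mean Jacobian, its mean Hessian contracted with each $u_k\otimes u_k$, and its mean Hessian contracted with each $w_k\otimes u_k$. They depend continuously on the function in $L^2(\gamma)$. After rescaling and up to small errors, they equal
\[
(I_d+W\Lambda_*U,\ W,\ U)\quad\text{for }F,\qquad\qquad(V_2\Lambda V_1,\ V_2R,\ \Pi V_1)\quad\text{for }H.
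\]
Here $\Lambda_*$ and $\Lambda$ are diagonal, while $R$ and $\Pi$ are entrywise products of bounded matrices and hence essentially sparse. These four matrices can be described with $o(d^2)$ bits, so a union bound lets us regard them as fixed. The triples available at width $n=N+m$, for $0\le m\le d$, then form a set of codimension at least $(d-m)^2$. A random triple stays at constant relative distance from such a set unless $m=d-o(d)$.

\paragraph{How depth is handled.}
In a deep network we must isolate one layer of $H$ without knowing its weights. From the weights of $F$ we build differential operators $\Delta^\ell$ of order $2^\ell$. They nearly annihilate the first $\ell-1$ layers of every smooth bounded network, and at layer $\ell$ they produce a sparse matrix (Lemma~\ref{lem:up}). A second family of operators strips layers from the top (Lemma~\ref{lem:down}). Since $H$ has only $L$ layers, the two families meet at a single layer, and the count above applies to it.

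\section{Standard blocks: gates, normalization and one missing skip}\label{sec:blocks}

Gated activations, $\relu^2$ and normalization are not globally Lipschitz, so a network $H$ that uses them is not covered directly. The exponential bound \eqref{eq:most} deals with this. Let $\sigma$ be one of the seven standard activations, and let $H$ be a composition of $L$ blocks
\begin{equation}\label{eq:block}
y\longmapsto\kappa\,y+\Vdn\,\sigma\bigl(\Vup\,\nu(y)+b\bigr)+b',\qquad\kappa\in\{0,1\},
\end{equation}
each with its own parameters and its own choice of $\nu$. Assume that the spectral norms are at most $d^{c/10}$ and the widths at most $d^{1+c/10}$. Call an input \emph{regular} for $H$ if all preactivations are at most $d^{c/10}$ in absolute value, and every vector $y$ entering an RMS normalization satisfies $d^{-c/10}\le\|y\|/\sqrt d\le d^{c/10}$. For ReLU, GELU and SiLU the condition on preactivations may be dropped.

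\begin{corollary}[No single skip is redundant]\label{cor:blocks}
With high probability the following holds uniformly over all such $H$. If one block has $\kappa=0$ and width at most $N+(1-\delta)d/r$, then the set of regular inputs with $\|F(x)-H(x)\|\le\varepsilon\sqrt d/2$ has Gaussian measure $o(1)$.
\end{corollary}

The other blocks may keep their skips and be much wider than those of $F$.

\section{Discussion}

\paragraph{Exact versus approximate absorption.}
In the bias-free exact theory, ReLU and GELU can absorb a skip with $d$ more units, whereas $\relu^2$ and the gated activations cannot absorb it at any width. That contrast disappears once biases and small errors are allowed. What remains, for all seven activations, is a cost linear in $d$ that each layer must pay separately. At the common ungated width $N=4d$, it amounts to a quarter more neurons.

\paragraph{The role of the hypotheses.}
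Some bound on $H$ is necessary when the activations are arbitrary. Without one, two layers of width $d$ approximate every continuous map in measure: the first rounds the coordinates, a linear map packs them into one number, and the second looks up the answer \citep[compare][]{maiorov1999}. The depth must also be restricted, because depth can replace width \citep{vardi2022}. For instance, any width $n>2d$ computes $\tilde F$ at depth $L\lceil N/(n-2d)\rceil$, by carrying the input of each block together with a partial sum.

\paragraph{Open problems.}
For gated activations our bounds differ by a factor of two, and we expect $d$ to be the true cost. The constants $c$ and $\varepsilon$ given by the proof are small and deteriorate quickly with $L$, so the theorem does not predict the size of the error in a particular model. It concerns Gaussian weights in high dimension, and makes no claim about trained weights or about almost every weight in a fixed dimension. Finally, we do not know whether a deeper skipless network can use substantially fewer than $L(N+d)$ neurons in total.

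\appendix

\section{Proofs for Section~\ref{sec:main}}

Throughout, $d$ is large and $C$ denotes constants that depend only on $L,\alpha,\sigma,\delta$. We write $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ for the entrywise $\ell^2$, $\ell^1$ and $\ell^\infty$ norms, $\odot$ for the entrywise product, and $D$ for differentiation in $x$. For a function $A$ of $x$ we put $\bar A=\E A$ and $A^\circ=A-\bar A$. We use the Gaussian Poincar\'e and concentration inequalities \citep{boucheron2013}, as well as the Hanson--Wright inequality and the fact that $\|U_\ell\|,\|W_\ell\|\le C$ with high probability \citep{vershynin2018}.

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Put $\rho_0=1$. Let $t_\ell=1$ if $\nu$ is the identity and $t_\ell=1/\rho_{\ell-1}$ otherwise, and let $\rho_\ell^2=\rho_{\ell-1}^2+\E_g\,\sigma(t_\ell\rho_{\ell-1}g)^2$. Obtain $\sigma_\ell$ from $z\mapsto\sigma(t_\ell z)$ by clipping each argument to $[-\log d,\log d]$ and then convolving with a Gaussian of standard deviation $1/\log d$. The functions $\sigma_\ell$ obey a polynomial bound independent of $d$ and converge locally uniformly to $\sigma(t_\ell\,\cdot)$. They and each of their derivatives are bounded by a power of $\log d$. Define
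\[
\tilde x_0=x,\qquad\tilde x_\ell=\tilde x_{\ell-1}+W_\ell\,\sigma_\ell(U_\ell\tilde x_{\ell-1}),\qquad\tilde F(x)=\tilde x_L.
\]

Under the joint law of the weights and $x$, we claim that $\|x_\ell\|^2/d\to\rho_\ell^2$ and $\|x_\ell-\tilde x_\ell\|^2/d\to0$ in probability. Condition on $x$ and the earlier blocks. The $N$ pairs formed by the preactivations of a unit in the two networks are i.i.d.\ Gaussian, and by induction their covariance tends to that of $(t_\ell\rho_{\ell-1}g,\rho_{\ell-1}g)$. By Chebyshev's inequality, the activation vectors $y,\tilde y$ satisfy $\|y\|^2/N\to\rho_\ell^2-\rho_{\ell-1}^2$ and $\|y-\tilde y\|^2/N\to0$. Given these vectors, $W_\ell y$ and $W_\ell(y-\tilde y)$ have i.i.d.\ centered Gaussian coordinates with these two variances, which proves the claim.

The same induction and polynomial growth bound all moments of $\|x_\ell\|^2/d$ and $\|\tilde x_\ell\|^2/d$, so the convergence holds in $L^1$. By Markov's inequality, with high probability
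\begin{equation}\label{eq:lln}
\E\|x_\ell-\tilde x_\ell\|^2=o(d),\qquad\E\|\tilde x_\ell\|^2=(\rho_\ell^2+o(1))\,d.
\end{equation}

To put $\tilde F$ in the form \eqref{eq:plain}, give layer $\ell$ the $N$ units $\sigma_\ell$ and $d$ \emph{carriers}, each of which outputs its first input. Let $\iota:\R^d\to\R^{rd}$ send coordinate $i$ to the first input of carrier $i$. Then
\begin{equation}\label{eq:teacherV}
V_1=\begin{pmatrix}U_1\\ \iota\end{pmatrix},\qquad
V_\ell=\begin{pmatrix}U_\ell\\ \iota\end{pmatrix}\begin{pmatrix}W_{\ell-1}&I_d\end{pmatrix}\quad(2\le\ell\le L),\qquad
V_{L+1}=\begin{pmatrix}W_L&I_d\end{pmatrix},
\end{equation}
and this network is $d^c$-bounded with high probability.\qed

\subsection{Typical weights}

Let $d'=d-\lceil\delta d/10\rceil$ and $N'=N-\lceil\delta d/10\rceil$. Write $\Sigma_{\ell,k}=\E\,\nabla^2\sigma_\ell\bigl((U_\ell\tilde x_{\ell-1})_k\bigr)\in\R^{r\times r}$ for the mean Hessian of unit $k$ in block $\ell$.

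\begin{lemma}\label{lem:good}
With high probability, each block has at least $N'$ units with $\|\Sigma_{\ell,k}^{-1}\|\le C$.
\end{lemma}

\begin{proof}
Let $X=\tilde x_{\ell-1}$, $m^2=\|\bar X\|^2/d$ and $v^2=\E\|X^\circ\|^2/d$. By \eqref{eq:lln}, $m^2+v^2\le C$. Also $v^2\ge1/2$ with high probability. Indeed, with $y=\sigma_i(U_i\tilde x_{i-1})$,
\[
\E\|\tilde x_i^\circ\|^2\ge\E\|\tilde x_{i-1}^\circ\|^2+2\langle W_i,\Cov(\tilde x_{i-1},y)\rangle,
\]
and as a function of $W_i$ the last term is a centered Gaussian of variance at most $d(\log d)^C$. Condition on earlier blocks for which these bounds hold and $X$ is $(\log d)^C$-Lipschitz.

Let $u\in\R^{r\times d}$ be the weights of one unit and $\psi$ an entry of $\nabla^2\sigma_\ell$. We claim that
\begin{equation}\label{eq:clt}
\E_u\bigl(\E\,\psi(uX)-\E_g\,\psi(u\bar X+vg)\bigr)^2=o(1).
\end{equation}
Expand the square using an independent copy $X'$. Given $X$ and $X'$, each term is the mean of $\psi\otimes\psi$ under a centered Gaussian law with covariance $M\otimes I_r$. The entries of the $2\times2$ matrix $M$ are constants or of the form $\|X\|^2/d$, $\langle X,X'\rangle/d$ or $\langle X,\bar X\rangle/d$. In every term, the mean of $M$ has diagonal entries $m^2+v^2$ and off-diagonal entries $m^2$. By Poincar\'e's inequality the entries have variance at most $(\log d)^C/d$. By Gaussian interpolation the mean of $\psi\otimes\psi$ is $(\log d)^C$-Lipschitz in $M$, so the terms cancel up to $o(1)$.

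By \eqref{eq:clt} and integration by parts, the mean Hessian of the unit differs by $o(1)$, in probability, from $\Sigma(u\bar X,v)$, where
\[
\Sigma(\mu,v)=v^{-2}\,\E_g\bigl[\sigma(t_\ell(\mu+vg))(gg^\top-I_r)\bigr].
\]
Its determinant is real analytic in $\mu$ and nonzero at $\mu=0$ by \eqref{eq:adm}. Since $u\bar X$ is distributed as $mg$, the least singular value $s$ of $\Sigma(u\bar X,v)$ is almost surely positive, also when $m=0$. The quantity $\E_u(2-s/\tau)_+$ is continuous in $(m,v)$ and decreases to $0$ as $\tau\downarrow0$. By Dini's theorem it does so uniformly on our compact range of $(m,v)$. Hence, for a suitable $C$, each unit violates $\|\Sigma_{\ell,k}^{-1}\|\le C$ with probability at most $\delta/(20\alpha)$. The units are conditionally independent, and the law of large numbers completes the proof.
\end{proof}

Let $I_\ell$ consist of the $N'$ units of block $\ell$ whose mean Hessians have the largest least singular values. Let $\hat U_\ell$ and $\hat W_\ell$ be the corresponding rows of $U_\ell$ and columns of $W_\ell$. Put $\hat W_0=I_d$, and let $\hat U_{L+1}=U_{L+1}$ be an auxiliary independent $d\times d$ Gaussian matrix with entries of variance $1/d$. For $1\le\ell\le L+1$ set
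\[
\xi_\ell=\hat U_\ell\hat W_{\ell-1},\qquad\theta_\ell=\|\hat W_{\ell-1}\|_F^2/d.
\]

\begin{lemma}\label{lem:weights}
With high probability, for every $\ell$:
\begin{enumerate}
\item[(i)] $\|\xi_\ell\|\le C$, $\theta_\ell\ge1/C$, and every column of $\xi_\ell$ has norm at least $1/C$;
\item[(ii)] the entries of $U_\ell\hat W_{\ell-1}$, of $U_\ell\hat W_{\ell-1}\hat W_{\ell-1}^\top$ and of $U_\ell\hat W_{\ell-1}\hat W_{\ell-1}^\top U_\ell^\top-\theta_\ell I$ are at most $d^{-1/2}\log d$ in absolute value;
\item[(iii)] every $d'\times d$ submatrix $\Gamma$ of $U_\ell$ or $W_\ell^\top$ satisfies $\det\Gamma\Gamma^\top\ge e^{-Cd}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $\hat W_{\ell-1}$ is independent of $U_\ell$, has norm at most $C$, and has columns $w$ of norm at least $1/C$. Part (ii) follows from Gaussian tails, the Hanson--Wright inequality and a union bound. Except with exponentially small probability, three quarters of the coordinates of $U_\ell w$ exceed $\|w\|/(10\sqrt d)$ in absolute value. Since $\hat U_\ell$ keeps more than half of the rows, (i) follows. For a fixed submatrix of $U_\ell$, the determinant in (iii) is a product of independent variables $\chi_i^2/d$ with $d-d'<i\le d$. Its inverse has mean $\prod_i d/(i-2)\le(20/\delta)^d$. For $W_\ell^\top$ this grows by at most $\alpha^d$. Markov's inequality and a union bound over at most $2^{2N}$ submatrices give (iii).
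\end{proof}

From here until the end of Appendix~\ref{app:isolate}, we fix weights of norm at most $C$ that satisfy \eqref{eq:lln} and both lemmas.

\subsection{Sparse and local matrices}

Let $K=d^c$. We write $a\lesssim b$ if $a\le CK^{C'}b$, where $C'$ depends only on $L$. Finitely many such exponents occur, and we choose $c\le1/(4L)$ so small that $K^{C'}\le d^{1/10}$ for all of them. Powers of $\log d$ are $\lesssim1$.

Call a $K$-bounded network \emph{smooth} if the derivatives of each fixed positive order of its activations are $\lesssim1$. Only orders bounded in terms of $L$ will be used. The network $\tilde F$ is smooth. Convolving the activations of any $K$-bounded network with a Gaussian of standard deviation $K^{-2L-3}$ makes it smooth, and changes its output by $o(\sqrt d)$ uniformly in $x$.

The matrices in the following definitions have $\lesssim d$ rows and columns. They may depend on $x$, in which case the bounds must hold for all $x$. A matrix $A$ is
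\begin{itemize}
\item \emph{bounded} if $\|A\|\lesssim1$, and \emph{flat} if in addition $\|A\|_{\max}\lesssim d^{-1/2}$;
\item \emph{sparse} if $\|A\|_1\lesssim d$, and \emph{thin} if each row and each column has $\ell^1$ norm $\lesssim1$;
\item \emph{local} if it is a sum of at most $C$ terms $S\diag(a(x))S'$, with $S,S'$ constant and thin, $\|a\|_{\max}\lesssim1$ and $\|Da\|\lesssim1$.
\end{itemize}
We write $A\approx B$ if $\E\|A-B\|_F^2\lesssim1$. This is negligible next to the typical squared Frobenius norm $d$ of a bounded matrix. Schur's test and the Cauchy--Schwarz inequality give three rules.
\begin{enumerate}
\item[(R1)] Local matrices are thin, and thin matrices are bounded and sparse. Multiplication by a thin matrix preserves thinness, sparsity and flatness.
\item[(R2)] If $A$ and $B$ are bounded, then $A\odot B$ is thin. If moreover $A$ is flat or $A\approx0$, then $A\odot B\approx0$.
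\item[(R3)] If $A\approx0$, then $\bar A\approx0$ and $\bar A$ is sparse.
\end{enumerate}

\begin{lemma}\label{lem:avg}
Let $A,A',A''$ be local, $V,V'$ constant and bounded, and $M$ constant and flat.
\begin{enumerate}
\item[(i)] For bounded $Y$, we have $(VAM)\odot Y\approx(V\bar AM)\odot Y$, and likewise for $MAV$.
\item[(ii)] For thin $X$, the matrix $\E[A^\circ VX]$ is sparse.
\item[(iii)] Up to a sparse matrix, $\E[AVA'V'A'']$ equals
\[
\bar AV\bar A'V'\bar A''+\E[A^\circ VA'^\circ]\,V'\bar A''+\bar AV\,\E[A'^\circ V'A''^\circ].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By (R1) we may assume that $A=\diag(a)$, $A'=\diag(a')$ and $A''=\diag(a'')$. By Gaussian concentration, polynomially many centered $\lambda$-Lipschitz functions $\zeta$ satisfy $\E\max\zeta^2\lesssim\lambda^2$.

(i) The entry $\sum_jV_{ij}a_j^\circ M_{jk}$ of $VA^\circ M$ has Lipschitz constant $\lesssim d^{-1/2}$. Hence $\E\|VA^\circ M\|_{\max}^2\lesssim1/d$, while $\|Y\|_F^2\lesssim d$. Transposing gives the second case.

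(ii) For suitable signs, $\zeta_{jk}=\sum_i\pm V_{ij}a_i^\circ$ satisfies $\sum_i|V_{ij}\E[a_i^\circ X_{jk}]|=\E[\zeta_{jk}X_{jk}]$. Its Lipschitz constant is $\lesssim1$. Therefore
\[
\|\E[A^\circ VX]\|_1\le\E\bigl[\max_{j,k}|\zeta_{jk}|\,\|X\|_1\bigr]\lesssim d.
\]

(iii) Split each factor into its mean and its centered part. The terms with one centered factor vanish, and $\E[A^\circ V\bar A'V'A''^\circ]$ is sparse by (ii). The only other term not displayed has three centered factors. Its $\ell^1$ norm is at most $\sum_j\Cov(a_j',\,a^{\circ\top}B_j\,a''^\circ)$, where $(B_j)_{ik}=\pm V_{ij}V'_{jk}$ with suitable signs, so that $\|B_j\|_F\lesssim1$. By Poincar\'e's inequality the covariance matrices of $a,a',a''$ are bounded, and
\[
\Var(a^{\circ\top}B_j\,a''^\circ)\lesssim\E\|B_j\,a''^\circ\|^2+\E\|B_j^\top a^\circ\|^2\lesssim\|B_j\|_F^2\lesssim1.
\]
Each of the $\lesssim d$ covariances is thus $\lesssim1$.
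\end{proof}

\subsection{Probes}

For $k\in I_\ell$ put $\Omega_k=\Sigma_{\ell,k}^{-1}$, the block being clear from context. We define differential operators with constant coefficients. Start from $\Delta_k^0=\partial/\partial x_k$, and for $1\le\ell\le L$ set
\begin{equation}\label{eq:probes}
\partial_i^\ell=\frac1{\theta_\ell}\sum_k(\xi_\ell)_{ik}\,\Delta_k^{\ell-1},\qquad
\Delta_k^\ell=\frac1r\sum_{a,b=1}^r(\Omega_k)_{ab}\,\partial_{ka}^\ell\partial_{kb}^\ell\quad(k\in I_\ell).
\end{equation}
The index $i$ runs over the rows of $\hat U_\ell$, that is, over pairs $(k,a)$ with $k\in I_\ell$ and $a\le r$. For a vector-valued $f$, let $\partial^\ell f$ and $\Delta^\ell f$ be the matrices with columns $\partial_i^\ell f$ and $\Delta_k^\ell f$. In particular $\partial^\ell f=\theta_\ell^{-1}(\Delta^{\ell-1}f)\,\xi_\ell^\top$.

Reading products in \eqref{eq:probes} as tensor products defines tensors $Q_i^\ell$ and $T_k^\ell$ with $\partial_i^\ell=\langle Q_i^\ell,D^q\rangle$ and $\Delta_k^\ell=\langle T_k^\ell,D^{2q}\rangle$, where $q=2^{\ell-1}$. Let $Q^\ell$ and $T^\ell$ be the matrices whose rows are these tensors. A \emph{flattening} of a tensor is the matrix obtained by dividing its slots into two nonempty groups.

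\begin{lemma}\label{lem:probes}
We have $\|Q^\ell\|,\|T^\ell\|\le C$, and every flattening of every $Q_i^\ell$ has norm $\lesssim d^{-1/2}$.
\end{lemma}

\begin{proof}
For fixed $a,b$, the tensors $Q_{ka}^\ell\otimes Q_{kb}^\ell$ are distinct rows of $Q^\ell\otimes Q^\ell$. Thus $\|T^\ell\|\le C\|Q^\ell\|^2$. Together with $\|Q^\ell\|\le C\|T^{\ell-1}\|$ and $T^0=I_d$, this gives the first claim.

The second claim is vacuous for $\ell=1$. The tensor $Q_i^{\ell+1}$ is a sum of $r^2$ tensors $\sum_k\beta_k\,Q_{ka}^\ell\otimes Q_{kb}^\ell$ with $\|\beta\|_{\max}\lesssim d^{-1/2}$. Fix a flattening. If it splits neither factor, its norm is at most $\|\beta\|_{\max}\|Q^\ell\|^2$. If it splits both, its norm is $\lesssim\|\beta\|_1/d\lesssim d^{-1/2}$ by induction. Suppose it splits only one factor, say the first. Pair it with unit tensors $A$ and $B$, where $B$ holds the slots of the second factor, and let $B_k$ be the contraction of $B$ with $Q_{kb}^\ell$. Then $\sum_k\|B_k\|_F^2\le\|Q^\ell\|^2$, so
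\[
\Bigl|\sum_k\beta_k\langle Q_{ka}^\ell,A\otimes B_k\rangle\Bigr|\lesssim d^{-1/2}\sum_k|\beta_k|\,\|B_k\|_F\lesssim d^{-1/2}.\qedhere
\]
\end{proof}

Consider a layer $y_j=\phi_j(z_j)$, $j\le n$, of a smooth network. Its \emph{slope vector} is $s=(\nabla\phi_j(z_j))_j\in\R^{rn}$. Let $\Phi'$ and $\Phi''$ be the block diagonal Jacobians of $y$ and $s$ with respect to $z$. The slope vector can itself be regarded as a smooth layer with $rn$ units.

For an $rn\times rN'$ matrix $Z$ with $r\times r$ blocks $Z_{jk}$, and an $N'\times n$ matrix $Y$, define matrices of sizes $n\times N'$ and $rN'\times rn$ by
\[
X_\phi(Z)_{jk}=\tfrac1r\tr\bigl(\Omega_kZ_{jk}^\top\,\nabla^2\phi_j(z_j)\,Z_{jk}\bigr),\qquad(Y\star Z)_{kj}=Y_{kj}\,\Omega_kZ_{jk}^\top.
\]
For $r=1$ these are $Z\odot Z$ and $Y\odot Z^\top$, up to bounded diagonal factors. For $r=2$ they are assembled from a fixed number of such products of submatrices. Rule (R2) and Lemma~\ref{lem:avg}(i) therefore apply to both operations.

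The next lemma says that $\partial_i^\ell$ obeys the chain rule of a first-order derivative, although its order is $2^{\ell-1}$.

\begin{lemma}\label{lem:chain}
For every layer of a smooth network and $1\le\ell\le L$, the matrix $\partial^\ell z$ is bounded. The matrices $\Phi'$ and $\Phi''$ are local, and so is $X_\phi(Z)$ for constant bounded $Z$. Moreover,
\begin{align}
\Delta^\ell y&\approx\Phi'\,\Delta^\ell z+X_\phi(\partial^\ell z),\label{eq:chain1}\\
D\partial_i^\ell y_j&=s_j^\top D\partial_i^\ell z_j+(\partial_i^\ell z_j)^\top Ds_j+e_{ij},\label{eq:chain2}
\end{align}
where for each $i$ the matrix with rows $e_{ij}$ has norm $\lesssim d^{-1/2}$.
\end{lemma}

\begin{proof}
By Fa\`a di Bruno's formula, $D^my_j$ is a sum over the partitions of its $m$ slots. Each term is a partial derivative of $\phi_j$ times a tensor product, with one factor $D^pz_{ja}$ for each part of size $p$. We first deduce that for $w\in\{z,y\}$ and fixed $m\ge1$,
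\begin{equation}\label{eq:der}
\|D^mw\|\lesssim1,\qquad\|D^mw[u]\|_F\lesssim\|u\|.
\end{equation}
Here $D^mw$ is the matrix with rows $D^mw_j$, and $[u]$ contracts one slot with $u\in\R^d$. Both bounds hold for $w=x$ and survive bounded linear maps. The first passes from $z$ to $y$ because a rowwise tensor product of matrices is a submatrix of their Kronecker product. It bounds every row, so $\|D^my_j[u]\|_F\lesssim\sum_{p\le m}\|D^pz_j[u]\|_F$, and the second passes too. The same argument applies with $\phi_j$ replaced by any of its partial derivatives. This proves the claims of boundedness and locality.

For \eqref{eq:chain1}, apply the formula to $\partial_{ka}^\ell\partial_{kb}^\ell y_j$. The two partitions that split neither $Q_{ka}^\ell$ nor $Q_{kb}^\ell$ give the main terms.

Suppose a partition splits both. For each of the two tensors pick two parts that meet it. A graph with two edges is bipartite, so the parts can be sorted into two groups that both meet both tensors. The corresponding flattening of $Q_{ka}^\ell\otimes Q_{kb}^\ell$ has norm $\lesssim1/d$. The term is therefore $\lesssim1/d$, and its squares sum over $(j,k)$ to $\lesssim1$.

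Suppose a partition splits only $Q_{ka}^\ell$. Contract $Q_{kb}^\ell$ into the factor that contains its slots. The term is then $\lesssim d^{-1/2}\|\partial_{kb}^\ell D^pz_j\|_F$ for some $p\ge0$. By Lemma~\ref{lem:probes} and \eqref{eq:der}, $\sum_k\|\partial_{kb}^\ell D^pz_j\|_F^2\lesssim1$ for each $j$, so again the squares sum to $\lesssim1$. The remaining case is symmetric.

For \eqref{eq:chain2}, apply the formula to $D\partial_i^\ell y_j[u]$. The two partitions that do not split $Q_i^\ell$ give the main terms. Every other term is $\lesssim d^{-1/2}\|D^pz_j[u]\|_F$ for some $p\ge1$. By \eqref{eq:der} its squares sum over $j$ to $\lesssim\|u\|^2/d$.
\end{proof}

\subsection{Isolating one layer}\label{app:isolate}

Let $H$ be a smooth network of depth $L$. Starting from $R_0=I_d$, define constant bounded matrices $Z_\ell$ and local matrices $R_\ell$ by
\[
Z_\ell=\theta_\ell^{-1}V_\ell\bar R_{\ell-1}\xi_\ell^\top,\qquad R_\ell=X_{\phi_\ell}(Z_\ell)\qquad(1\le\ell\le L).
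\]

\begin{lemma}\label{lem:up}
For $0\le\ell\le L$, we have $\Delta^\ell y_m\approx0$ if $m<\ell$, and $\Delta^\ell y_\ell\approx R_\ell$. For $\ell\ge1$, we have $\partial^\ell z_m\approx0$ if $m<\ell$, and $\partial^\ell z_\ell\approx\theta_\ell^{-1}V_\ell R_{\ell-1}\xi_\ell^\top$.
\end{lemma}

\begin{proof}
The case $\ell=0$ reads $Dx=I_d$. For $\ell\ge1$, the identity $\partial^\ell z_m=\theta_\ell^{-1}V_m(\Delta^{\ell-1}y_{m-1})\xi_\ell^\top$ and the induction hypothesis give the claims on $\partial^\ell$. Since $\Delta^\ell$ has order at least two, $\Delta^\ell y_0=0$. Applying \eqref{eq:chain1} and (R2) to the layers in turn gives $\Delta^\ell y_m\approx0$ for $m<\ell$, and then $\Delta^\ell y_\ell\approx X_{\phi_\ell}(\partial^\ell z_\ell)$. As $\xi_\ell$ is flat, Lemma~\ref{lem:avg}(i) lets us replace $\partial^\ell z_\ell$ by $Z_\ell$ in both factors.
\end{proof}

We now work downward from the output. From here on $V_{L+1}$ stands for $U_{L+1}V_{L+1}$, and $z_{L+1}=V_{L+1}y_L$. Let $M_\ell$ be $\xi_{\ell+1}^\top$ with each row divided by its squared norm. It is flat, $\|M_\ell\|\le C$, and $M_\ell\xi_{\ell+1}$ has unit diagonal. Define functions that depend linearly on $H$ by
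\[
f_{L+1}=U_{L+1}H,\qquad f_\ell=\cL_\ell f_{\ell+1},\qquad(\cL_\ell f)_k=\Omega_k\bigl(\partial_{ka}^\ell(M_\ell f)_k\bigr)_{a\le r}\quad(k\in I_\ell).
\]
We shall see that $f_\ell$ is close to a thin linear image of the slope vector $s_\ell$. Starting from $p_{L+1}=z_{L+1}$ and $\Pi_{L+1}=I_d$, put
\[
P_\ell=(M_\ell\bar\Pi_{\ell+1}V_{\ell+1})\star Z_\ell,\qquad p_\ell=P_\ell\,s_\ell,\qquad\Pi_\ell=P_\ell\,\Phi_\ell''.
\]
Then $P_\ell$ is constant and thin, and the local matrix $\Pi_\ell$ is the Jacobian of $p_\ell$ with respect to $z_\ell$.

Let $|f|_m=\sum_{q=1}^m\|\E D^qf\|_F$. Parseval's identity for Hermite expansions gives $\|\E D^qf\|_F^2\le q!\,\E\|f\|^2$. Applying this to $f$ and to $Df$, and using Lemma~\ref{lem:probes}, we obtain for $m$ bounded in terms of $L$
\begin{equation}\label{eq:semi}
|f|_m^2\le C\,\E\|f\|^2,\qquad|f|_m^2\le C\,\E\|Df\|_F^2,\qquad|\cL_\ell f|_m\le C\,|f|_{m+2^{\ell-1}}.
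\end{equation}

\begin{lemma}\label{lem:down}
For $1\le\ell\le L+1$ and $m$ bounded in terms of $L$, we have $|f_\ell-p_\ell|_m\lesssim1$.
\end{lemma}

\begin{proof}
The difference $f_{L+1}-p_{L+1}$ is constant. By \eqref{eq:semi} and downward induction, it suffices to show that $D(\cL_\ell p_{\ell+1})\approx Dp_\ell$. The function $w=M_\ell p_{\ell+1}$ is the output of a smooth network. Its layers are $y_1,\dots,y_\ell$, followed by the top layer $s_{\ell+1}$ if $\ell<L$. Let $Y_h$ be the Jacobian of $w$ with respect to layer $h$ of this network, which is bounded.

Apply \eqref{eq:chain2} with $i=(k,a)$ to each layer, starting from $D\partial_i^\ell x=0$, and keep coordinate $k$ of the output. The error in this row has norm $\lesssim d^{-1/2}$. Stacking the $rN'$ rows gives
\[
D(\cL_\ell p_{\ell+1})\approx\sum_{h\le\ell}(Y_h\star\partial^\ell z_h)\,Ds_h+(\text{the analogous term for the top layer}).
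\]
The top term is $\approx0$ by (R2), because $Y_{\ell+1}=M_\ell P_{\ell+1}$ is flat. The terms with $h<\ell$ are $\approx0$ by Lemma~\ref{lem:up}. In the remaining term, $Y_\ell=M_\ell\Pi_{\ell+1}V_{\ell+1}$ and $\partial^\ell z_\ell\approx\theta_\ell^{-1}V_\ell R_{\ell-1}\xi_\ell^\top$. Lemma~\ref{lem:avg}(i) replaces $\Pi_{\ell+1}$ and $R_{\ell-1}$ by their means, which leaves $P_\ell Ds_\ell=Dp_\ell$.
\end{proof}

Fix $1\le\ell\le L$ and define three matrices
\[
\cJ(H)=\E\,\Delta^{\ell-1}f_{\ell+1},\qquad\cW(H)=\E\,\Delta^\ell f_{\ell+1},\qquad\cU(H)=\E\,\Delta^{\ell-1}f_\ell.
\]
They are linear in the function $H$. By Lemma~\ref{lem:probes} and \eqref{eq:semi},
\begin{equation}\label{eq:cont}
\|(\cJ,\cW,\cU)(H)\|_F^2\le C\,\E\|H\|^2,
\end{equation}
and this applies also to a difference of networks. The constant does not involve $K$, which is why $\varepsilon$ does not.

\begin{lemma}\label{lem:triple}
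For every smooth $H$ there are bounded matrices $A,B$ and sparse matrices $\Lambda,R,\Pi,S_1,\dots,S_5$, all constant, such that
\begin{equation}\label{eq:student}
\cJ=B\Lambda A+S_1A+BS_2+S_3,\qquad\cW=BR+S_4,\qquad\cU=\Pi A+S_5.
\end{equation}
Here $A$ has $rn_\ell$ rows and $B$ has $n_\ell$ columns. For $\tilde F$, with $A_*=U_\ell\hat W_{\ell-1}$ and $B_*=\hat U_{\ell+1}W_\ell$, there are sparse matrices $\Lambda^*,S_1^*,\dots,S_5^*$ such that
\begin{equation}\label{eq:teacher}
\begin{gathered}
\cJ=\hat U_{\ell+1}\hat W_{\ell-1}+B_*\Lambda^*A_*+S_1^*A_*+B_*S_2^*+S_3^*,\\
\cW=\hat U_{\ell+1}\hat W_\ell+S_4^*,\qquad\cU=\hat U_\ell\hat W_{\ell-1}+S_5^*.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:down} and (R3), replacing each $f_m$ by $p_m$ changes the three matrices by sparse ones. Apply Lemma~\ref{lem:up} and \eqref{eq:chain1}, using the ordinary chain rule for $\Delta^0$. We get
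\begin{align*}
\Delta^{\ell-1}p_{\ell+1}&\approx\Pi_{\ell+1}V_{\ell+1}\bigl(\Phi_\ell'V_\ell R_{\ell-1}+X\bigr)+\text{thin},\\
\Delta^\ell p_{\ell+1}&\approx\Pi_{\ell+1}V_{\ell+1}R_\ell+\text{thin},\\
\Delta^{\ell-1}p_\ell&\approx\Pi_\ell V_\ell R_{\ell-1}+\text{thin},
\end{align*}
where $X=X_{\phi_\ell}(\partial^{\ell-1}z_\ell)$ is thin, and $X=0$ if $\ell=1$. Take expectations with Lemma~\ref{lem:avg}(ii) and (iii). This gives \eqref{eq:student} with
\begin{gather*}
A=V_\ell\bar R_{\ell-1},\qquad B=\bar\Pi_{\ell+1}V_{\ell+1},\qquad\Lambda=\bar\Phi_\ell',\qquad R=\bar R_\ell,\qquad\Pi=\bar\Pi_\ell,\\
S_1=\E[\Pi_{\ell+1}^\circ V_{\ell+1}(\Phi_\ell')^\circ],\qquad S_2=\E[(\Phi_\ell')^\circ V_\ell R_{\ell-1}^\circ]+\bar X.
\end{gather*}
The last five matrices are bounded as well as sparse.

Now let $H=\tilde F$, with weights \eqref{eq:teacherV}. Let $E_m$ be the $(N+d)\times N'$ matrix that includes $I_m$ among the units of layer $m$, and let $E_0=I_d$. If $\bar R_{m-1}\approx E_{m-1}$, then Lemma~\ref{lem:weights}(ii) gives
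\[
Z_m\approx\theta_m^{-1}\begin{pmatrix}U_m\\ \iota\end{pmatrix}\hat W_{m-1}\hat W_{m-1}^\top\hat U_m^\top=E_m\otimes I_r+\text{flat}.
\]
Since $\Omega_k\Sigma_{m,k}=I_r$, rule (R2) yields $\bar R_m\approx E_m$. By induction both approximations hold for all $m$.

Next, $\bar\Pi_{m+1}V_{m+1}\approx\hat U_{m+1}(W_m\ \ I_d)$ holds for $m=L$. Whenever it holds, the unit diagonal of $M_m\xi_{m+1}$ and (R2) give $P_m\approx\diag(\Omega_k)(E_m\otimes I_r)^\top$. Hence $\bar\Pi_m\approx(E_m\otimes I_r)^\top$, which continues the downward induction. We conclude that
\[
A\approx\begin{pmatrix}U_\ell\\ \iota\end{pmatrix}\hat W_{\ell-1},\qquad B\approx\hat U_{\ell+1}\begin{pmatrix}W_\ell&I_d\end{pmatrix},\qquad R\approx E_\ell,\qquad\Pi\approx(E_\ell\otimes I_r)^\top.
\]
The carriers are linear, so the corresponding columns of $S_1$ and rows of $S_2$ vanish. Their contribution to $B\Lambda A$ is $\approx\hat U_{\ell+1}\hat W_{\ell-1}$. Substituting into \eqref{eq:student} and absorbing the errors by (R3) gives \eqref{eq:teacher}.
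\end{proof}

\subsection{The dimension count}

\begin{lemma}\label{lem:rank}
Let $n=N'+m$ with $0\le rm\le d'$. Fix $\Lambda\in\R^{n\times rn}$, $R\in\R^{n\times N'}$, $\Pi\in\R^{rN'\times rn}$ and $S_1,\dots,S_5$. Regard \eqref{eq:student} as a map from $(A,B)\in\R^{rn\times d'}\times\R^{d'\times n}$ to $(\cJ,\cW,\cU)$. At every point, the range of its differential has codimension at least $(d'-m)(d'-rm)$.
\end{lemma}

\begin{proof}
The differential sends $(\dot A,\dot B)$ to
\[
\bigl(\dot B(\Lambda A+S_2)+(B\Lambda+S_1)\dot A,\ \ \dot BR,\ \ \Pi\dot A\bigr).
\]
Write $\rank R=N'-a$ and $\rank\Pi=rN'-b$. The range of the last two components has codimension $(a+b)d'$. On their kernel, the rows of $\dot B$ lie in a fixed space of dimension $m+a$, and the columns of $\dot A$ lie in a fixed space of dimension $rm+b$. The first component is then a sum of two matrices, one with rows and the other with columns in fixed spaces of at most these dimensions. Such sums have codimension at least $(d'-m-a)_+(d'-rm-b)_+$ in $\R^{d'\times d'}$. This is at least $(d'-m)(d'-rm)-(a+b)d'$, and the two codimensions add.
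\end{proof}

\begin{lemma}\label{lem:cover}
Let $\Psi:\R^p\to\R^q$ be a polynomial map of degree at most two whose differential has rank at most $q-k$ everywhere. For $0<\eta\le1$, the part of its image in the unit ball is covered by $C_0^{\,p+q}\eta^{-(q-k)}$ balls of radius $\eta$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\cZ$ be the image, and take a cubical grid of side $\eta/\sqrt q$. A \emph{grid plane} is obtained by fixing some coordinates at grid values. By Sard's theorem, the projection of $\cZ$ to any set of more than $q-k$ coordinates is null. After a generic translation of the grid, $\cZ$ therefore meets only planes that fix $j\le q-k$ coordinates. By a volume comparison, the number of such planes that meet the ball of radius $2$ is at most
\[
\sum_{j\le q-k}\binom qj\Bigl(\frac3\eta\Bigr)^j\Bigl(\frac{2\pi eq}j\Bigr)^{j/2}\le C_1^{\,q}\,\eta^{-(q-k)},
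\]
with $C_1$ absolute. A subset of $\R^p$ defined by equations of degree at most two has at most $2\cdot3^{p-1}$ connected components \citep{milnor1964}. The same bound then holds for $\cZ\cap P=\Psi(\Psi^{-1}(P))$, for each plane $P$.

Given a closed cube that meets $\cZ$ within the unit ball, choose a face of least dimension that meets $\cZ$, and let $P$ be the plane it spans. The relative boundary of this face misses $\cZ$, so its relative interior contains a whole component of $\cZ\cap P$. Each face belongs to at most $2^q$ cubes. Hence there are at most $2^q3^pC_1^{\,q}\eta^{-(q-k)}$ such cubes, each of diameter $\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that, for a small constant $\eta\in(0,1)$, with high probability no smooth $H$ satisfying \eqref{eq:narrow} has $\E\|\tilde F-H\|^2\le\eta^2d$. It suffices to treat one value of $\ell$. After adding unused units we may assume $n_\ell=\lfloor N+(1-\delta)d/r\rfloor$. Then $m=n_\ell-N'$ satisfies $d'-rm\ge\delta d/2$, so
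\[
k:=(d'-m)(d'-rm)\ge\delta^2d^2/4.
\]

\paragraph{Reduction to finitely many patterns.}
Suppose that the weights are as fixed after Lemma~\ref{lem:weights} and that such an $H$ exists. By \eqref{eq:cont} and \eqref{eq:lln}, the triple \eqref{eq:teacher} has norm at most $C\sqrt d$ and lies within $C\eta\sqrt d$ of the triple \eqref{eq:student}. Keep only the first $d'$ rows of $\cJ$ and $\cW$, and the first $d'$ columns of $\cJ$ and $\cU$. This replaces $\hat U_{\ell+1}$ by a $d'\times d$ matrix $\Gamma$, and $\hat W_{\ell-1}$ by a $d\times d'$ matrix $\Theta$.

Round the entries of every sparse matrix $S$ in \eqref{eq:student} and \eqref{eq:teacher} toward zero, to multiples of $d^{-1/2}$. The squared Frobenius error is at most $d^{-1/2}\|S\|_1\lesssim d^{1/2}$. Each sparse matrix is multiplied only by bounded ones, so both triples move by $o(\sqrt d)$. A rounded matrix is $d^{-1/2}$ times an integer matrix of $\ell^1$ norm $\lesssim d^{3/2}$, and there are $e^{o(d^2)}$ of these.

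A \emph{pattern} consists of the rounded matrices, the set $I_\ell$, and the positions of $\Gamma$ in $U_{\ell+1}$ and of $\Theta$ in $W_{\ell-1}$, where $W_0=I_d$. All patterns belong to a deterministic list of length $e^{o(d^2)}$.

\paragraph{One pattern.}
Fix a pattern from the list, and let the weights be random again, with no conditioning. Then $\Gamma,\Theta,U_\ell,W_\ell$ are independent. Consider
\[
\mathbf y_0=(\Gamma\Theta,\ \Gamma W_\ell,\ U_\ell\Theta)\in\R^q,\qquad q=d'\bigl(d'+(r+1)N\bigr).
\]
Condition on $\Theta$. The rows of $\Gamma\Theta$ are independent Gaussians with covariance $\Theta^\top\Theta/d$. Given also $\Gamma$, the rows of $U_\ell\Theta$ and the columns of $\Gamma W_\ell$ are independent Gaussians with covariances $\Theta^\top\Theta/d$ and $\Gamma\Gamma^\top/N$. Let $\mathcal G$ be the event that $\det\Gamma\Gamma^\top$ and $\det\Theta^\top\Theta$ are at least $e^{-Cd}$, as in Lemma~\ref{lem:weights}(iii). Multiplying the three density bounds gives, for every Borel set $E$,
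\begin{equation}\label{eq:density}
\mathbb P(\mathbf y_0\in E,\ \mathcal G)\le e^{Cd^2}d^{q/2}\operatorname{vol}(E).
\end{equation}

Let $\mathbf y$ be the truncated triple \eqref{eq:teacher} computed from the pattern, together with the columns of $\Gamma W_\ell$ and the rows of $U_\ell\Theta$ that belong to units outside $I_\ell$. The map $\mathbf y_0\mapsto\mathbf y$ adds to the first component a function of the other two, and translates those two. It preserves volume, so $\mathbf y$ satisfies \eqref{eq:density} as well.

Let $\Psi$ be the map of Lemma~\ref{lem:rank} for this pattern, extended by the identity on the extra coordinates. It is deterministic and quadratic, it has at most $Cd^2$ variables, and its differential has rank at most $q-k$. If the pattern arises from a network $H$ as above, then $\mathcal G$ holds, $\|\mathbf y\|\le C\sqrt d$, and $\mathbf y$ lies within $C\eta\sqrt d$ of the image of $\Psi$. By Lemma~\ref{lem:cover}, rescaled, $\mathbf y$ then lies in a fixed union of $e^{Cd^2}\eta^{-(q-k)}$ balls of radius $C\eta\sqrt d$. Since $q$ is of order $d^2$, each ball has volume at most $(C\eta)^qd^{-q/2}$. By \eqref{eq:density}, this happens with probability at most
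\[
e^{Cd^2}\eta^{k}\le e^{Cd^2}\eta^{\delta^2d^2/4}.
\]
The constant $C$ does not depend on $\eta$, so we may choose $\eta$ to make this at most $e^{-d^2}$. A union bound over the patterns proves the claim. The claim does not mention $U_{L+1}$, so it holds with high probability over the weights of $F$ alone.

\paragraph{Conclusion.}
Put $\varepsilon=\eta/8$. Smoothing changes a $K$-bounded network by $o(\sqrt d)$, so every $K$-bounded $H$ satisfying \eqref{eq:narrow} has $\E\|\tilde F-H\|^2\ge16\varepsilon^2d$. With \eqref{eq:lln} this gives $\E\|F-H\|^2\ge\varepsilon^2d$.

The function $\|\tilde F-H\|$ has Lipschitz constant $\lesssim1$. By Poincar\'e's inequality its mean is at least $3\varepsilon\sqrt d$, and by concentration it exceeds $2\varepsilon\sqrt d$ outside a set of measure $e^{-\sqrt d}$. This gives \eqref{eq:most} for $\cX=\{x:\|F(x)-\tilde F(x)\|\le\varepsilon\sqrt d\}$, which has measure $1-o(1)$ by \eqref{eq:lln}.\qed

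\section{Proof for Section~\ref{sec:blocks}}

\begin{proof}[Proof of Corollary~\ref{cor:blocks}]
If $\sigma$ is not Lipschitz, clip its arguments at $\pm d^{c/10}$, which makes it $Cd^{c/10}$-Lipschitz. Replace each RMS normalization by multiplication with a constant $\lambda\in[d^{-c/10}/2,\,2d^{c/10}]$ that is an integer power of $1+1/d$. The choices of these constants give polynomially many modified networks.

Write each of them in the form \eqref{eq:plain}, adding $d$ carriers to the blocks with $\kappa=1$. The result is $d^c$-bounded and satisfies \eqref{eq:narrow} at the block named in the statement. By \eqref{eq:most} and a union bound, outside a set of inputs of measure $o(1)$ all the modified networks differ from $F$ by more than $\varepsilon\sqrt d$.

At a regular input, choose the constants so that $\|\lambda y-\nu(y)\|\le d^{-1/2}$ for each vector $y$ that $H$ normalizes. Clipping does not affect the preactivations of $H$ at this input. Each modified block, evaluated on the true input of that block, therefore errs by at most $d^{c-1/2}$. The modified blocks are $d^c$-Lipschitz, so this modified network differs from $H$ by at most $Ld^{cL-1/2}\le1$. Hence $\|F(x)-H(x)\|>\varepsilon\sqrt d/2$ at every regular input outside the exceptional set.
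\end{proof}

\end{document}
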